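# The Limits of Symmetrization: Sharp Rates for Permutation Invariant Mean-Field Posteriors in Wide One-Hidden-Layer Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a variational posterior over neuron permutations improves its fit to the posterior of a Bayesian neural network. We determine how far this improvement can go for one-hidden-layer networks with standard activations, a standard Gaussian prior and well-specified Gaussian regression. The inputs are bounded, nondegenerate and of fixed dimension $d$, and the width is at least the sample size $N$. Without symmetrization, the best approximation with independent neurons has KL divergence of order $N$ from the posterior. With exact symmetrization, the best fully factorized approximation has divergence of order $N^{(d+2)/(d+4)}$, and diagonal Gaussians attain this rate. For inputs drawn from a density, allowing an arbitrary distribution within each neuron leaves the rate unchanged for tanh, and improves it only to $N^{(d+1)/(d+3)}$ for ReLU. The remaining gap affects predictions. On the training inputs, the optimal symmetrized mean-field posterior has average variance of order $N^{-2/(d+4)}$, while for tanh the exact posterior has variance at most $N^{-1+o(1)}$.

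## 1. Introduction

Variational inference (VI) for Bayesian neural networks (BNNs) usually treats the weights as independent (Blundell et al., 2015). The exact posterior is unchanged when hidden neurons are reordered, and a factorized approximation typically is not. Gelberg et al. (2024) repair this mismatch by averaging the approximation over all permutations. They prove that the average fits strictly better whenever the original distribution is not already invariant, and they give a sampling estimator for the new objective.

Their theorem does not say how much error remains. A mixture of factorially many Gaussians might be almost exact, in which case a better estimator would be all that is missing. We show that, for wide regression networks with one hidden layer, the family itself is an obstacle.

The reason is geometric. After symmetrization, the neurons form an unordered cloud of points. If they are independent and the network output has small variance, most points are confined to small regions. The number of points in a fixed cell then fluctuates much less than it does under the prior. Suppressing these fluctuations costs a constant number of nats per cell, and relabeling the neurons cannot recover that cost. If a neuron has $r$ effective parameters, $k$ cells cost about $k$ nats and give output variance about $k^{-2/r}$. Minimizing $k+Nk^{-2/r}$ gives $N^{r/(r+2)}$. We prove matching upper and lower bounds of this order.

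| Base distribution | Best KL, unsymmetrized | Best KL, symmetrized |
|---|---|---|
| Diagonal Gaussian, or any fully factorized law | $N$ | $N^{(d+2)/(d+4)}$ |
| Independent neurons, analytic non-affine activation | $N$ | $N^{(d+2)/(d+4)}$ |
| Independent neurons, ReLU | $N$ | $N^{(d+1)/(d+3)}$ |

*Table 1. Orders in probability under the assumptions of Section 2, uniformly over widths $M\ge N$. The last two rows assume i.i.d. inputs with a density.*

**Contributions.** In the model of Section 2, we prove the following. (1) A lower bound holds simultaneously for every member of each family in Table 1, and therefore for every way of training it. (2) A construction attains each bound with no logarithmic loss. (3) The predictive variance of the optimizer has a sharp rate, which is polynomially slower than that of the exact posterior.

**Related work.** Coker et al. (2022) show that, for fixed data and odd activations, mean-field predictions converge to the prior as the width grows. Kurle et al. (2022) identify an invariance gap in the variational objective, and show that correcting it recovers the exact posterior in a translation invariant linear model. We are not aware of earlier rates for the error left by permutation symmetrization.

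The closest mathematical work compares permutation mixtures with i.i.d. laws. Han and Niles-Weed (2024) give $\chi^2$ bounds that do not grow with the number of components. Liang and Han (2025) sharpen these bounds and find volume-type growth for Gaussian location families. Their lower bounds concern the worst mixture and the $\chi^2$ divergence. We need a lower bound on the smaller KL divergence for every mixture with a given output variance.

Several of our tools are borrowed. Reduced count fluctuations are the familiar hyperuniformity of perturbed lattices (Gács and Szász, 1975; Lachièze-Rey, 2025). The second moment formula in Appendix C is due to Bai and Hsing (2005). Jiao et al. (2025) extend it, and also use histograms to test unlabeled samples. Decomposing a measure along a Brownian path is the idea behind stochastic localization (Eldan, 2013).

## 2. Preliminaries

**Notation.** On $\mathbb R^N$ we use $\langle v,v'\rangle=N^{-1}\sum_n v_nv'_n$ and its norm $\|\cdot\|$. The Euclidean norm on parameters is $|\cdot|$. Positive constants $c,C$ may change between lines. They depend only on $d$, the noise level, the activation and the input assumption, and never on $N$ or $M$. "With high probability" means with probability tending to one as $N\to\infty$. This phrase and the notation $O_P,\Theta_P$ are uniform over the permitted widths.

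**Bayesian regression.** A neuron is $z=(u,a)\in\mathbb R^{d+2}$, where $u=(w,b)$ and $d\ge1$. Given inputs $x_1,\dots,x_N\in[-1,1]^d$ and an activation $\psi$, put
$$\Psi(u)=\big(\psi(w\cdot x_n+b)\big)_{n\le N},\qquad \Phi(z)=a\Psi(u).$$
A network $\omega=(z_1,\dots,z_M)$ of width $M$ has outputs
$$F(\omega)=M^{-1/2}\sum_{i=1}^M\Phi(z_i).$$
The prior is $p=\gamma^{\otimes M}$, with $\gamma=\mathcal N(0,I_{d+2})$. The labels are drawn from the model:
$$y=F^*+\sigma\xi,\qquad F^*=F(\omega^*),\qquad \omega^*\sim p,\qquad \xi\sim\mathcal N(0,I_N),$$
where $\omega^*$, $\xi$ and the inputs are independent, and $\sigma>0$ is fixed and known. Write $\beta=N/\sigma^2$ and $Z=\mathbb E_p\exp(-\frac\beta2\|F-y\|^2)$.

**Activations.** Throughout, $\psi$ is Lipschitz and differs by a bounded function from a positively homogeneous function $\psi_\infty$ of degree one, possibly zero. We also assume that there is a compact interval $J$ of positive length on which $\psi$ does not vanish, such that
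$$|\psi(t)-\psi(s)|\ge c\min\{1,|t-s|\}\qquad(s\in J,\ t\in\mathbb R).\tag{1}$$
ReLU, tanh, sigmoid, softplus and GELU all qualify, with $J=[1,2]$.

**Variational inference.** For a density $q$ on weights, define the *gap*
$$\Delta(q)=\mathrm{KL}\big(q\,\|\,p(\cdot\mid y)\big)=\tfrac\beta2\,\mathbb E_q\|F-y\|^2+\mathrm{KL}(q\|p)+\log Z.\tag{2}$$
Maximizing the evidence lower bound (ELBO) is equivalent to minimizing $\Delta$. The average predictive variance on the training inputs is
$$V(q)=\mathbb E_q\|F-\mathbb E_qF\|^2.$$

**Symmetrization.** Let $G=S_M$ permute the neurons. Following Gelberg et al. (2024), set
$$q^G(\omega)=\frac1{|G|}\sum_{g\in G}q(g^{-1}\cdot\omega).$$
A permutation invariant statistic has the same law under $q$ and $q^G$. In particular, $V(q^G)=V(q)$. The symmetrized ELBO is the log evidence minus $\Delta(q^G)$.

**Variational families.** We call $q$ *neuron-wise* if $q=\bigotimes_i q_i$ for arbitrary densities $q_i$ on $\mathbb R^{d+2}$. In that case,
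$$V(q)=\frac1M\sum_i v_i,\qquad v_i=\mathbb E_{q_i}\|\Phi-\mathbb E_{q_i}\Phi\|^2.$$
We call $q$ *fully factorized* if all scalar weights are independent. We study three settings, each with an effective dimension $r$.

- **(F)** The family consists of all fully factorized laws. The inputs are deterministic, with $N^{-1}\sum_nx_{nl}^2\ge c_0>0$ for every coordinate $l$. Here $r=d+2$.
- **(A)** The family consists of all neuron-wise laws. The inputs are i.i.d. from a fixed law $P$ with a density on $[-1,1]^d$, and $\psi$ is real analytic and not affine. Here $r=d+2$.
- **(R)** The family and the inputs are as in (A), and $\psi$ is ReLU. Here $r=d+1$.

Inputs drawn from a density satisfy the condition in (F) with high probability, for a suitable $c_0$.

## 3. Effects of Neuron Independence on Symmetrized VI

**The price of a small variance.** Our first result does not involve the labels.

**Proposition 3.1.** *In each of the three settings, every $q$ in the family satisfies*
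$$\mathrm{KL}(q^G\|p)\ge c\min\{M,\,V(q)^{-r/2}\}-C.$$
*In (A) and (R), this holds on an event of high probability that depends only on the inputs.*

The proof is in Appendix A. Gelberg et al. show that symmetrization raises the ELBO by $\mathrm{KL}(q\|p)-\mathrm{KL}(q^G\|p)$. Proposition 3.1 thus identifies a part of the prior penalty that symmetrization cannot remove.

**From the prior to the posterior.** The exact posterior also pays to move away from the prior, and an approximation might gain by fitting noise. The next lemma shows that both effects are of lower order. Put
$$\Gamma_N=N^{d/(d+2)}\log^2N.$$

**Lemma 3.2.** *Let $M\ge N^{(d+1)/(d+3)}$. With high probability, uniformly over inputs in $[-1,1]^d$, every density $q$ satisfies*
$$\Delta(q)\ge\tfrac\beta2V(q)+\tfrac12\mathrm{KL}(q\|p)-\Gamma_N.$$

The proof is in Appendix B. Together, the two results give the lower bound.

**Theorem 3.3.** *In each of the three settings, let $M\ge N^{r/(r+2)}$. With high probability, every $q$ in the family satisfies*
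$$\Delta(q^G)\ge c\,N^{r/(r+2)}.$$

*Proof.* Apply Lemma 3.2 to $q^G$, and then Proposition 3.1:
$$\Delta(q^G)\ge cNV(q)+c\min\{M,V(q)^{-r/2}\}-C-\Gamma_N.\tag{3}$$
If $V(q)\ge N^{-2/(r+2)}$, the first term is at least $cN^{r/(r+2)}$. Otherwise the second term is. Since $r\ge d+1$, we have $\Gamma_N=o(N^{r/(r+2)})$. ∎

**Comparison with ordinary VI.** Without symmetrization the gap is linear.

**Proposition 3.4.** *Let $M\ge N$. With high probability, every neuron-wise $q$ satisfies $\Delta(q)\ge cN$.*

*Proof.* Let $U_\pm$ be the set of neurons with $\pm a\in[1,2]$ and $w\cdot x+b\in J$ for all $x\in[-1,1]^d$. Both sets have positive prior mass, and $\|\Phi(z)-\Phi(z')\|\ge c$ for $z\in U_+$ and $z'\in U_-$. If $\mathrm{KL}(q_i\|\gamma)$ is below a small constant, Pinsker's inequality gives $q_i(U_\pm)\ge c$, and hence $v_i\ge c$. So $\mathrm{KL}(q_i\|\gamma)+v_i\ge c$ for every $i$. Averaging gives $\mathrm{KL}(q\|p)/M+V(q)\ge c$, and Lemma 3.2 completes the proof. ∎

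## 4. Construction of Rate-Optimal Symmetrized Posteriors

The following theorem matches Theorem 3.3 in all three settings.

**Theorem 4.1.** *For all $M,N\ge1$ and all inputs in $[-1,1]^d$, there is a random Gaussian $q=\bigotimes_i\mathcal N(\mu_i,s_iI_{d+2})$ with*
$$\mathbb E\,\Delta(q^G)\le CN^{(d+2)/(d+4)}.$$
*For ReLU, there is also a random neuron-wise $q$ with $\mathbb E\,\Delta(q^G)\le CN^{(d+1)/(d+3)}$. Finally, $\mathbb E\,\Delta(p)\le CN$.*

The construction uses the data-generating weights $\omega^*$. It bounds the optimal value of the objective, which depends only on the data, but it is not an inference algorithm.

**Decomposing the prior.** A *decomposition* of $\gamma$ is a random variable $\theta$, jointly distributed with $z\sim\gamma$, whose conditional laws $q_\theta=\mathrm{Law}(z\mid\theta)$ have densities. We call these laws its *components*, and define
$$\text{size}=\mathbb E\int\frac{q_\theta^2}{\gamma},\qquad \text{distortion}=\mathbb E\big\|\Phi(z)-\mathbb E[\Phi(z)\mid\theta]\big\|^2.$$
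For example, a partition into $k$ sets of positive mass has size $k$.

**Lemma 4.2.** *Suppose that for every $\varepsilon\in(0,1]$ there is a decomposition of size at most $C\varepsilon^{-r/2}$ and distortion at most $C\varepsilon$. Then, for all $M,N$, there is a random neuron-wise $q$ with $\mathbb E\,\Delta(q^G)\le CN^{r/(r+2)}$. Each factor of $q$ is either $\gamma$ or a component of one of these decompositions.*

The proof is in Appendix C. It assigns each neuron a random resolution, which avoids the logarithmic loss that a simple spectral gap bound would give.

**Choosing the components.** Gaussian components with a common variance make the size too large, because of the tails of $\gamma$. We therefore give distant components a larger variance.

**Lemma 4.3.** *The hypothesis of Lemma 4.2 holds with $r=d+2$ and isotropic Gaussian components. For ReLU, it holds with $r=d+1$ and unrestricted components.*

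The proof is in Appendix D. The two lemmas give the first two claims of Theorem 4.1. The last claim follows from equation (8) in Appendix C.

## 5. Consequences for Posterior Fit and Prediction

**Corollary 5.1.** *Let $M\ge N$. In each of the three settings, with infima taken over the family,*
$$\inf_q\Delta(q)=\Theta_P(N),\qquad \inf_q\Delta(q^G)=\Theta_P\big(N^{r/(r+2)}\big).$$
*Every $\hat q$ whose symmetrized ELBO is within one nat of the optimum satisfies*
$$V(\hat q)=\Theta_P\big(N^{-2/(r+2)}\big).$$
*In (F), all three statements remain true when the family is restricted to diagonal Gaussians.*

*Proof.* The first two statements follow from Theorem 3.3, Proposition 3.4, Theorem 4.1 and Markov's inequality. By (3), both $NV(\hat q)$ and $\min\{M,V(\hat q)^{-r/2}\}$ are then $O_P(N^{r/(r+2)})$. The first bound gives the upper estimate for $V(\hat q)$. Since $M\ge N$, the second gives the lower estimate. ∎

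**The exact posterior contracts faster.** Let $V^*=V(p(\cdot\mid y))$. The posterior mean minimizes expected squared error. Hence, for every orthogonal projection $\Pi$ that depends only on the inputs,
$$\mathbb EV^*\le\mathbb E\|F^*-\Pi y\|^2=\mathbb E_\gamma\|(I-\Pi)\Phi\|^2+\frac{\sigma^2\operatorname{rank}\Pi}{N}.$$
Take $\Pi$ onto piecewise polynomials of degree less than $s$ on an input grid of mesh $h$. If $\psi^{(s)}$ is bounded, the right side is at most $C_s(h^{2s}+h^{-d}/N)$. Optimizing $h$ gives two bounds:

- For every permitted activation, $s=1$ gives $\mathbb EV^*\le CN^{-2/(d+2)}$. This is polynomially smaller than $V(\hat q)$ in all three settings.
- For tanh, sigmoid, softplus and GELU, every $s$ is allowed, so $\mathbb EV^*\le N^{-1+o(1)}$.

Setting (F) also permits $N$ repeated observations at the single input $(1,\dots,1)$. The likelihood then depends on one scalar, and projecting onto constants gives $\mathbb EV^*\le\sigma^2/N$. The optimal symmetrized mean-field variance is still of order $N^{-2/(d+4)}$.

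**Proposed improvements.** Gelberg et al. suggest better entropy estimators and additional symmetries. Theorem 3.3 limits both.

First, it holds for all members of the family at once. No estimator or optimizer can therefore improve the exponent.

Second, averaging each neuron independently over its own symmetries, such as sign flips for tanh or rescalings for ReLU, preserves the neuron-wise form. In (A) this cannot improve the exponent. In (R) it can at best change $(d+2)/(d+4)$ to $(d+1)/(d+3)$.

Ensembles are limited too. The entropy of a mixture of $K$ densities exceeds their average entropy by at most $\log K$. Every mixture of $K$ symmetrized members therefore has gap at least $cN^{r/(r+2)}-\log K$.

## 6. Conclusion

In wide, well-specified regression with one hidden layer, symmetrization reduces the optimal mean-field gap from order $N$ to order $N^{(d+2)/(d+4)}$. For fully factorized laws this exponent cannot be improved. It is set by the number of weights in a neuron, even when the data constrain only one scalar.

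**Limitations.** We treat a scalar output, a Gaussian likelihood and labels drawn from the prior predictive. The dimension is fixed, and we do not track how the constants depend on it. The prediction results concern variance on the training inputs, and give no lower bound on the error of the predictive mean. We do not show that training with sampled permutations reaches the upper bound.

**Future directions.** The lower bound uses independence between neurons, so it is natural to ask how much dependence is needed to improve the exponent. The leading constants and the rates for narrower networks are also left open.

## Appendix A. Count Fluctuations: Proof of Proposition 3.1

We may assume that $V=V(q)$ is finite. We first construct a map $\Lambda:\mathbb R^{d+2}\to\mathbb R^r$ and a cube $Q\subset\mathbb R^r$ of constant side $\ell\le1$ with two properties. The first is
$$\gamma(\Lambda\in A)\ge c\operatorname{vol}(A)\qquad\text{for all Borel }A\subseteq Q.\tag{4}$$
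For the second, take a uniformly shifted grid of mesh $\rho\le\ell$. Partition $\mathbb R^r$ into the grid cells contained in $Q$ and one remainder. For independent $z,z'\sim q_i$, we require
$$\Pr\big(\Lambda(z),\Lambda(z')\text{ lie in different parts}\big)\le C\sqrt{v_i}/\rho,\tag{5}$$
where the probability includes the shift. We will use the fact that a shifted grid separates two points with difference $t$ with probability at most $\sum_l|t_l|/\rho$.

**Setting (F).** Let $\Lambda$ be the identity. Choose $Q$ so that, on $Q$, we have $a\in[1,2]$ and $w\cdot x+b\in J$ for all $x\in[-1,1]^d$. Then (4) holds. For every $z\in Q$, coordinate $l$ and $t\in\mathbb R$,
$$\|\Phi(z+te_l)-\Phi(z)\|\ge c\min\{1,|t|\}.\tag{6}$$
For the coordinate $a$, this holds because $\psi$ does not vanish on $J$. For $b$, it follows from (1). For $w_l$, it follows from (1), the inequality $\min\{1,|tx_{nl}|\}\ge|x_{nl}|\min\{1,|t|\}$, and the input assumption.

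Pass from $z$ to $z'$ by replacing one coordinate at a time. Since $q_i$ factorizes, every intermediate point has law $q_i$. If the endpoints lie in different parts, so does some consecutive pair $\zeta,\zeta'$. At least one point of that pair lies in $Q$. Given a consecutive pair with one point in $Q$, the probability of separation is at most
$$\min\{1,|\zeta-\zeta'|/\rho\}\le C\|\Phi(\zeta)-\Phi(\zeta')\|/\rho,$$
by (6) and $\rho\le1$. The triangle inequality around $\mathbb E_{q_i}\Phi$ gives $\mathbb E\|\Phi(\zeta)-\Phi(\zeta')\|\le2\sqrt{v_i}$. Summing over the $d+2$ steps proves (5).

**Settings (A) and (R).** Write $\varphi(z,x)=a\psi(w\cdot x+b)$. We choose a point $z_0$ and $r$ coordinates whose partial derivatives at $z_0$ are linearly independent in $L^2(P)$.

For ReLU, take $z_0=(0,1,1)$ and the coordinates $(w,b)$. Near $z_0$ we have $\varphi=a(w\cdot x+b)$ for all inputs. The derivatives are the coordinate functions of $x$ and the constant $1$, which are independent because $P$ has a density.

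In (A), take $z_0=(e_1,0,1)$ and all coordinates. Write $x^{(1)}$ for the first coordinate of $x$. A linear relation among the derivatives has the form
$$\lambda\psi(x^{(1)})+(\alpha_0+\alpha\cdot x)\psi'(x^{(1)})=0.$$
It holds on a set of positive Lebesgue measure, and hence everywhere by analyticity. Since $\psi'\not\equiv0$, we obtain $\alpha_l=0$ for $l\ge2$ and
$$\lambda\psi(t)+(\alpha_0+\alpha_1t)\psi'(t)=0.$$
If $\lambda=0$, the relation is trivial. If $\lambda\ne0$, then $\psi$ is zero, an exponential, or a multiple of a power of $t-t_0$ on $t>t_0$. In the last case, analyticity at $t_0$ makes $\psi$ a polynomial. None of these functions is both Lipschitz and non-affine, so the derivatives are independent.

In either setting, let $g_1,\dots,g_r$ be the dual basis to these derivatives within their span in $L^2(P)$. Each $g_j$ is bounded on $[-1,1]^d$. Define
$$\Lambda(z)=\Big(\frac1N\sum_ng_j(x_n)\varphi(z,x_n)\Big)_{j\le r}.$$
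Then $|\Lambda(z)-\Lambda(z')|\le C\|\Phi(z)-\Phi(z')\|$, which proves (5).

Write $z=(s,t)$ and $z_0=(s_0,t_0)$, where $s$ collects the chosen coordinates. There is no $t$ in (A). By the law of large numbers, $\partial_s\Lambda(z_0)$ is within $1/8$ of the identity in operator norm, with high probability. By uniform continuity of $\partial_s\varphi$, the distance is then at most $1/4$ on a fixed neighborhood of $z_0$.

For a constant $\delta>0$ and each $t$ near $t_0$, the contraction principle now shows that $s\mapsto\Lambda(s,t)$ maps the ball $B(s_0,\delta)$ onto a set containing $B(\Lambda(s_0,t),\delta/2)$. For $t$ in a smaller fixed neighborhood of $t_0$, these images contain a common cube $Q$ of constant side. Each map is $5/4$-Lipschitz, so the preimage of $A\subseteq Q$ has volume at least $(4/5)^r\operatorname{vol}(A)$. Integrating over $t$ and bounding the Gaussian density from below proves (4).

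**Counting neurons.** Take an integer $m\ge2$, and put $k=m^r$ and $\rho=\ell/(m+1)$. Every shifted grid has at least $k$ cells inside $Q$. By (5) and $\sum_i\sqrt{v_i}\le M\sqrt V$, we can fix a shift for which the separation probabilities sum over $i$ to at most $CMk^{1/r}\sqrt V$.

Merge the parts into $k$ classes, each containing a whole cell. By (4), their prior probabilities satisfy $\gamma_j\ge c/k$. Let $n_j$ be the number of neurons that $\Lambda$ maps into class $j$, and let $\mathbf n=(n_1,\dots,n_k)$.

Under $p$, the vector $\mathbf n$ has the law of independent $\mathrm{Poisson}(M\gamma_j)$ variables conditioned on their sum being $M$. The atoms of $\mathrm{Poisson}(\lambda)$ are at most $\lambda^{-1/2}$, and $\Pr(\mathrm{Poisson}(M)=M)\ge1/(e\sqrt M)$. Some $\gamma_j$ is at least $1/k$, so
$$\max_\nu\Pr\nolimits_p(\mathbf n=\nu)\le e\sqrt M\prod_j(M\gamma_j)^{-1/2}\le(Ck/M)^{(k-1)/2}.$$
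Here we absorbed a factor $e\sqrt k$ into $C^{(k-1)/2}$.

Under $q$, independence of the neurons gives
$$\sum_j\operatorname{Var}_q(n_j)=\sum_i\Pr\nolimits_{z,z'\sim q_i}(\text{the classes differ})\le CMk^{1/r}\sqrt V.$$
An integer random variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. This follows by adding an independent uniform variable and applying the Gaussian entropy bound. Since $k-1$ counts determine the last one, subadditivity and concavity give
$$H_q(\mathbf n)\le\frac{k-1}2\log\Big(C\Big(\frac Mk\,k^{1/r}\sqrt V+1\Big)\Big).$$

The vector $\mathbf n$ is permutation invariant. Data processing therefore yields
$$\mathrm{KL}(q^G\|p)\ge-\log\max_\nu\Pr\nolimits_p(\mathbf n=\nu)-H_q(\mathbf n)\ge-\frac{k-1}2\log\Big(C\Big(k^{1/r}\sqrt V+\frac kM\Big)\Big).$$
If $\min\{M,V^{-r/2}\}$ exceeds a large constant, choose $k=m^r$ comparable to a small constant multiple of it, so that the argument of the logarithm is at most $1/e$. This proves the proposition. Otherwise the proposition follows from nonnegativity of the KL divergence. ∎

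## Appendix B. Evidence and Noise: Proof of Lemma 3.2

Put $\kappa=N^{d/(d+2)}$ and $h=N^{-1/(d+2)}$. Let $\Pi$ project onto vectors that are constant on the cells of an input grid of mesh $h$. Its rank is $R\le C\kappa$, and
$$\|(I-\Pi)\Psi(u)\|\le Ch|u|.$$
Under the prior, the vectors $\Phi(z_i)$ are independent and centered. Hence $\mathbb E\|F^*\|^2\le C$ and $\beta\,\mathbb E\|(I-\Pi)F^*\|^2\le C\kappa$.

**The evidence.** Let $L^*=\exp(-\frac N2\|\xi\|^2)$. The ratio $Z/L^*$ equals $p(y)/p(y\mid\omega^*)$, so
$$\mathbb E[Z/L^*]=1,\qquad\mathbb E\log(L^*/Z)=I(\omega^*;y).\tag{7}$$
Apply the Gaussian entropy bound to each coordinate of $y$ in an orthonormal basis adapted to $\Pi$. This gives
$$I(\omega^*;y)\le\frac R2\log\big(1+\beta\,\mathbb E\|F^*\|^2\big)+\frac\beta2\,\mathbb E\|(I-\Pi)F^*\|^2\le C\kappa\log N.$$
By the first identity in (7), the negative part of $\log(L^*/Z)$ has expectation at most one. Its positive part is therefore $O_P(\kappa\log N)$.

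**Correlation of a neuron with the noise.** Define
$$\eta=\beta\sigma(I-\Pi)\xi,\qquad S=\sup_u\frac{|\langle\eta,\Psi(u)\rangle|}{1+|u|}.$$
For fixed $v$, the variable $\langle\eta,v\rangle$ is centered Gaussian with variance $\beta\|(I-\Pi)v\|^2$. Each ratio in the supremum is thus the absolute value of a Gaussian with variance at most $C\kappa$.

The set $\{\Psi(u)/(1+|u|)\}$ contains a $C/N$-net of cardinality $N^C$. Indeed, on $|u|\le N$ the map is Lipschitz. On $|u|>N$ it is within $C/N$ of $\Psi_\infty(u/|u|)$, where $\Psi_\infty$ is defined using $\psi_\infty$, and this is a Lipschitz function on the unit sphere.

With high probability $\|\eta\|\le CN$, so passing to the net changes $S$ by at most $C$. A union bound gives
$$S^2\le C\kappa\log N=o(M)$$
with high probability. On this event, for large $N$, integrating out $a$ gives
$$\log\mathbb E_pe^{2\langle\eta,F\rangle}\le M\log\mathbb E_u\exp\Big(\frac{2S^2(1+|u|)^2}{M}\Big)\le CS^2.$$
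The last step uses $\log\mathbb E_ue^{t(1+|u|)^2}\le Ct$ for $0\le t\le1/8$.

**Combining the estimates.** We may assume that $\Delta(q)<\infty$. Let $\bar F=\mathbb E_qF$. The Donsker–Varadhan inequality, $\mathbb E_qT\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^T$, gives
$$\langle\eta,\bar F\rangle\le\tfrac12\mathrm{KL}(q\|p)+CS^2.$$
Expanding (2),
$$\Delta(q)=\tfrac\beta2V(q)+\mathrm{KL}(q\|p)+\tfrac\beta2\|\bar F-F^*\|^2-\beta\sigma\langle\xi,\bar F-F^*\rangle-\log(L^*/Z).$$
Splitting $\xi$ with $\Pi$,
$$\beta\sigma\langle\xi,\bar F-F^*\rangle\le\tfrac\beta2\|\bar F-F^*\|^2+\tfrac N2\|\Pi\xi\|^2+\langle\eta,\bar F\rangle+|\langle\eta,F^*\rangle|.$$
It follows that
$$\Delta(q)\ge\tfrac\beta2V(q)+\tfrac12\mathrm{KL}(q\|p)-\Big[\tfrac N2\|\Pi\xi\|^2+CS^2+|\langle\eta,F^*\rangle|+\log(L^*/Z)\Big].$$
The bracket does not depend on $q$. We have $N\|\Pi\xi\|^2\sim\chi^2_R$ and $\mathbb E\langle\eta,F^*\rangle^2\le C\kappa$. The bracket is therefore bounded above by a quantity that is $O_P(\kappa\log N)$, and so by $\Gamma_N$ with high probability. ∎

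## Appendix C. Random Resolutions: Proof of Lemma 4.2

**From a decomposition to a posterior.** Fix a decomposition of finite size and distortion $\delta$. Draw $\theta_i$ given $z_i^*$, independently over $i$ and independently of $\xi$. Set $q=\bigotimes_iq_{\theta_i}$.

Given the $\theta_i$, the network $\omega^*$ has law $q$. Hence $\mathbb E\,\mathbb E_q\|F-F^*\|^2=2\delta$. The noise is independent and centered, so the first term of (2) has expectation $\beta\delta+N/2$. By (7), $\mathbb E\log Z\le\mathbb E\log L^*=-N/2$. Thus
$$\mathbb E\,\Delta(q^G)\le\beta\delta+\mathbb E\,\mathrm{KL}(q^G\|p).\tag{8}$$
For a constant $\theta$ we have $q=p$ and $\delta\le C$, which gives $\mathbb E\,\Delta(p)\le CN$.

**The second moment.** Let $f_\theta=q_\theta/\gamma$, and define $T=\mathbb E[f_\theta\otimes f_\theta]$ on $L^2(\gamma)$. Equivalently,
$$Tg=\mathbb E\big[\mathbb E[g(z)\mid\theta]\mid z\big].$$
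Thus $0\preceq T\preceq I$, constants are fixed by $T$, and $\operatorname{tr}T$ is the size of the decomposition. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues on the orthogonal complement of the constants.

We follow the computation of Bai and Hsing (2005). The $\theta_i$ are i.i.d., so
$$\mathbb E\int\frac{(q^G)^2}{p}=\frac1{M!}\sum_{g\in S_M}\mathbb E\prod_i\langle f_{\theta_i},f_{\theta_{g(i)}}\rangle_{L^2(\gamma)}=\frac1{M!}\sum_{g\in S_M}\ \prod_{\text{cycles }o\text{ of }g}\operatorname{tr}T^{|o|}.$$
By the cycle index formula, this is the coefficient of $t^M$ in
$$\exp\Big(\sum_{m\ge1}\frac{t^m\operatorname{tr}T^m}{m}\Big)=\frac1{1-t}\prod_{i\ge1}\frac1{1-t\lambda_i}.$$
That coefficient is at most $\prod_{i\ge1}(1-\lambda_i)^{-1}$. Jensen's inequality now gives, for every $M$,
$$\mathbb E\,\mathrm{KL}(q^G\|p)\le-\sum_{i\ge1}\log(1-\lambda_i).\tag{9}$$

**Mixing resolutions.** Let $k=\lceil\frac2{r+2}\log_2N\rceil$ and $\varepsilon_j=2^{j-k}$ for $0\le j\le k$. For $j<k$, take the assumed decomposition at scale $\varepsilon_j$. For $j=k$, take the constant decomposition. Call the associated operators $T_j$.

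Choose $j$ with probability $\pi_j$ proportional to $4^{-j}$, independently of $z$. Apply decomposition $j$, and include $j$ in $\theta$. Since $\frac34 4^{-j}\le\pi_j\le4^{-j}$, the resulting decomposition satisfies
$$\delta\le C\varepsilon_0,\qquad T=\sum_j\pi_jT_j,\qquad\operatorname{tr}T\le C\varepsilon_0^{-r/2}.$$

For every $j$, we have $I-T\succeq\pi_j(I-T_j)$. A unit eigenvector $g$ of $T$ with $1-\lambda<\pi_j/2$ therefore satisfies $\langle g,T_jg\rangle_{L^2(\gamma)}>1/2$. Summing over orthonormal eigenvectors gives
$$\#\{i:1-\lambda_i<\pi_j/2\}\le2\operatorname{tr}T_j\le C\varepsilon_0^{-r/2}2^{-jr/2}.$$
Also $1-\lambda_i\ge\pi_k$ for all $i\ge1$, because $T_k$ is the projection onto constants.

The eigenvalues with $1-\lambda_i\ge\pi_0/2$ contribute at most $C\operatorname{tr}T$ to (9). Each remaining eigenvalue satisfies $\pi_{j+1}/2\le1-\lambda_i<\pi_j/2$ for some $j<k$, and contributes at most $C(j+1)$. Hence
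$$\mathbb E\,\mathrm{KL}(q^G\|p)\le C\varepsilon_0^{-r/2}\Big(1+\sum_{j\ge0}(j+1)2^{-jr/2}\Big)\le C\varepsilon_0^{-r/2}.$$
By (8),
$$\mathbb E\,\Delta(q^G)\le C\big(N\varepsilon_0+\varepsilon_0^{-r/2}\big)\le CN^{r/(r+2)}.\qquad∎$$

## Appendix D. Decompositions of the Prior: Proof of Lemma 4.3

**Gaussian components.** Let $r=d+2\ge3$. Let $B$ be a standard Brownian motion in $\mathbb R^r$, and put $z=B_1$. Define
$$\tau=\inf\big\{t\ge0:1-t\le\varepsilon\exp(\tfrac25|B_t|^2)\big\},\qquad\theta=(\tau,B_\tau).$$
Then $\tau\le1-\varepsilon$, and continuity gives $1-\tau=\varepsilon\exp(\frac25|B_\tau|^2)$. By the strong Markov property,
$$q_\theta=\mathcal N\big(B_\tau,(1-\tau)I_r\big).$$
Since $B_\tau=\mathbb E[B_1\mid\theta]$, Jensen's inequality gives
$$\mathbb Ee^{\alpha|B_\tau|^2}\le\mathbb Ee^{\alpha|B_1|^2}<\infty\qquad(0\le\alpha<\tfrac12).\tag{10}$$
A Gaussian integral yields
$$\int\frac{q_\theta^2}\gamma=(1-\tau^2)^{-r/2}\exp\Big(\frac{|B_\tau|^2}{1+\tau}\Big)\le\varepsilon^{-r/2}\exp\big((1-\tfrac r5)|B_\tau|^2\big).$$
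As $1-r/5\le2/5$, (10) bounds the size by $C\varepsilon^{-r/2}$.

For the distortion, the Lipschitz property of $\psi$ gives $\|\Phi(z)-\Phi(z')\|\le C(1+|z|+|z'|)|z-z'|$. Therefore
$$\mathbb E\big[\|\Phi(z)-\Phi(B_\tau)\|^2\mid\theta\big]\le C(1+|B_\tau|^2)(1-\tau)=C\varepsilon(1+|B_\tau|^2)e^{\frac25|B_\tau|^2}.$$
By (10) with $\alpha=0.45$, its expectation is at most $C\varepsilon$.

**ReLU.** Let $r=d+1$. By homogeneity, $\Phi(z)=\operatorname{sign}(a)\Psi(|a|u)$, and $\Psi$ is Lipschitz. We use Pierce's quantization bound (Graf and Luschgy, 2000, Section 6). It states that if a random vector $X\in\mathbb R^r$ has a finite third moment, then for every $k\ge1$ there is a set $A$ of at most $k$ points with
$$\mathbb E\min_{s\in A}|X-s|^2\le C_Xk^{-2/r}.$$
Apply it to $X=|a|u$ with $k=\lceil\varepsilon^{-r/2}\rceil$. Let $\theta$ record the sign of $a$ and the point of $A$ nearest to $X$. This is a partition into at most $2k$ sets, so its size is at most $C\varepsilon^{-r/2}$. Its distortion is at most $Ck^{-2/r}\le C\varepsilon$. ∎
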